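\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\newcommand{\bA}{\mathfrak A}
\newcommand{\bB}{\mathfrak B}
\newcommand{\bG}{\mathfrak G}
\newcommand{\bH}{\mathfrak H}
\newcommand{\bL}{\mathfrak L}
\newcommand{\bS}{\mathfrak S}
\newcommand{\bU}{\mathfrak U}
\newcommand{\Proj}{\mathscr P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\numberwithin{equation}{section}

\title[Equation Systems in Uniformly Locally Finite Algebras]{Solving Equation Systems in Uniformly Locally Finite Lattices, Groups, and Semilattices}
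\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the problem of deciding whether a finite system of equations and disequalities is solvable in a fixed algebra. Bodirsky and Quinn-Gregson proved that it is in P or NP-hard for every $\omega$-categorical semilattice or abelian group, and asked whether the same holds for $\omega$-categorical lattices. We prove this dichotomy for all semilattices, all uniformly locally finite lattices, and all uniformly locally finite groups whose finite $p$-subgroups are abelian. Since $\omega$-categorical algebras are uniformly locally finite, this extends their dichotomy and answers their question. In fact, the problem is NP-hard for every uniformly locally finite lattice with at least two elements, and for every uniformly locally finite group that is not locally nilpotent. We also construct an $\omega$-categorical nilpotent group for which the problem is coNP-complete. Hence the dichotomy does not extend to all $\omega$-categorical groups, unless $\mathrm{NP}=\mathrm{coNP}$.
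\end{abstract}

\maketitle

\section{Introduction}

Systems of equations over a fixed finite group can be solved in polynomial time if the group is abelian, and deciding their solvability is NP-complete otherwise~\cite{GR}. Classifications of the same kind are known for finite monoids~\cite{KTT} and for finite algebras in congruence modular varieties, lattices included~\cite{LaroseZadori}. In these results every element of the algebra may occur in the input as a constant.

For infinite algebras, Bodirsky and Quinn-Gregson~\cite{BQG} studied a variant in which disequalities take the place of the constants. Fix an algebra $\bA$ with a finite signature. An instance of the \emph{constraint satisfaction problem} $\Csp(\bA,\neq)$ is a finite set of formulas $s=t$ and $s\neq t$, where $s$ and $t$ are terms, and the question is whether these formulas have a common solution in $\bA$. The main result of~\cite{BQG} is that $\Csp(\bA,\neq)$ is in P or NP-hard whenever $\bA$ is an $\omega$-categorical semilattice or abelian group. In each hard case, the polymorphism clone $\Pol(\bA,\neq)$ has a uniformly continuous minor-preserving map to the clone $\Proj$ of projections.

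Two natural classes were not classified there. For non-abelian $\omega$-categorical groups it was shown that the problem can be undecidable, which by itself does not rule out a dichotomy between P and NP-hard. For $\omega$-categorical lattices the dichotomy was posed as an open problem~\cite[Section~7]{BQG}, with the remark that it suffices to treat model-complete lattices $\bL$ into which $\bL^2$ embeds.

Hardness is known for several special kinds of lattices. For non-trivial finite lattices and distributive lattices it follows from the work of Bloniarz, Hunt, and Rosenkrantz~\cite{BHR,HRB}, and for non-trivial simple complemented modular lattices of finite height from the work of Herrmann~\cite{Herrmann}. Also related are the dichotomies for \emph{promise} systems of equations over monoids~\cite{LarrauriZivny,LMZ} and over finite algebras in congruence modular varieties~\cite{Jamesson}.

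In this article $\omega$-categoricity is replaced by one of its consequences. An algebra is \emph{uniformly locally finite} if for every $n$ there is a finite bound on the size of its $n$-generated subalgebras. Every semilattice has this property, and so does every member of a locally finite variety.

\subsection{Applications}
The \emph{Entailment Problem} for $\bA$ asks whether a given finite set of equations implies a further equation in $\bA$. It is the complement of $\Csp(\bA,\neq)$ restricted to instances with one disequality. The same question for all members of a variety at once is the \emph{uniform word problem} of the variety. For the variety of all lattices this problem is in P~\cite{Cosmadakis}. Our reduction for lattices needs only one disequality, and it shows that the uniform word problem is coNP-hard for every non-trivial locally finite variety of lattices (Corollary~\ref{cor:word}).

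\subsection{Results}
The \emph{age} of a locally finite algebra is the class of finite algebras that embed into it. We write $\bU$ for the countable homogeneous semilattice whose age consists of all finite semilattices, and $\Z_m^{(\omega)}$ for the direct sum of a countably infinite family of copies of $\Z_m$.

\begin{theorem}\label{thm:main}
Let $\bA$ be a countable uniformly locally finite algebra which is a semilattice, a lattice, or a group whose finite $p$-subgroups are abelian for every prime $p$. Then at least one of the following holds.
\begin{enumerate}
\item $\bA$ has only one element, or has the same age as $\bU$, as $\Z_m^{(\omega)}$, or as $\Z_m^{(\omega)}\oplus\Z_{2m}$ for some $m\geq1$; and $\Csp(\bA,\neq)$ is in P.
\item $\Pol(\bA,\neq)$ has a uniformly continuous minor-preserving map to $\Proj$, and $\Csp(\bA,\neq)$ is NP-hard.
\end{enumerate}
If $\bA$ is $\omega$-categorical, then exactly one of them holds.
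\end{theorem}

For a locally finite algebra, $\Csp(\bA,\neq)$ depends only on the age, so the complexity statement does not need countability. The algorithms in (1), the case of abelian groups, and the disjointness of the two cases come from~\cite{BQG}. Our contribution is hardness for lattices, for non-abelian groups, and for semilattices that are not $\omega$-categorical. In particular, every $\omega$-categorical lattice with at least two elements satisfies (2), which settles the open problem mentioned above.

For groups we prove more than Theorem~\ref{thm:main} requires, and we show that some hypothesis on the $p$-subgroups is needed unless $\mathrm{NP}=\mathrm{coNP}$.

\begin{theorem}\label{thm:groups}\leavevmode
\begin{enumerate}
\item If $\bG$ is a uniformly locally finite group that is not locally nilpotent, then $\Csp(\bG,\neq)$ is NP-hard.
\item There is an $\omega$-categorical group $\bH$ of nilpotency class $2$ and exponent $4$ such that $\Csp(\bH,\neq)$ is coNP-complete. If $\mathrm{NP}\neq\mathrm{coNP}$, this problem is neither in P nor NP-hard.
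\end{enumerate}
\end{theorem}

The proofs in~\cite{BQG} rest on model-complete cores and pseudo-Siggers polymorphisms, which come from the theory of $\omega$-categorical structures. We instead choose a suitable finite subalgebra $\bB$, in most cases by a maximality condition, and show that homomorphisms $\bB^k\to\bA$ have a distinguished coordinate. The main new idea is the choice of $\bB$ for lattices. For groups that are not locally solvable we use that finite simple groups are generated by two elements, which depends on their classification.

\subsection{Outline}
Section~\ref{sect:ua} recalls what we need from~\cite{BQG} and gives the hardness criterion. Lattices, groups, and semilattices are treated in Sections~\ref{sect:lattices}, \ref{sect:groups}, and~\ref{sect:semilattices}, which are independent of each other. Theorem~\ref{thm:main} is deduced in Section~\ref{sect:class}, and Section~\ref{sect:open} lists open problems.

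\section{The Universal-Algebraic Approach}\label{sect:ua}

\noindent\textbf{Conventions.}
Signatures are finite, finite structures count as $\omega$-categorical, and hardness refers to polynomial-time many-one reductions. The domain of $\bA$ is $A$, and $[k]:=\{1,\dots,k\}$.

\subsection{Polymorphisms}
Let $\bB$ be a subalgebra of $\bA$. A map $f\colon B^k\to A$ \emph{preserves $\neq$} if $f(\bar x)\neq f(\bar y)$ whenever $\bar x$ and $\bar y$ differ in every coordinate. We write $\Pol_{\neq}(\bB,\bA)$ for the set of all homomorphisms $\bB^k\to\bA$, for $k\geq 1$, that preserve $\neq$. For $\bB=\bA$ this is the polymorphism clone $\Pol(\bA,\neq)$.

For $\sigma\colon[k]\to[l]$, the \emph{minor} $f^\sigma$ of a $k$-ary map $f$ is given by
\[ f^\sigma(x_1,\dots,x_l):=f(x_{\sigma(1)},\dots,x_{\sigma(k)}). \]
The \emph{diagonal} of $f$ is the map $x\mapsto f(x,\dots,x)$. All minors of $f$ have the same diagonal, and for $f\in\Pol_{\neq}(\bB,\bA)$ the diagonal is an embedding.

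Let $\Proj$ be the clone of projections on $\{0,1\}$. A map $\xi\colon\Pol(\bA,\neq)\to\Proj$ is \emph{minor-preserving} if it preserves arities and $\xi(f^\sigma)=\xi(f)^\sigma$ for all $f$ and $\sigma$. It is \emph{uniformly continuous} if, for some finite $F\subseteq A$, the value $\xi(f)$ depends only on the restriction of $f$ to $F$. The role of such maps in constraint satisfaction was established in~\cite{BOP}.

The following combines Lemma~3.1, Theorems~5.16, 5.17, and~6.5, and Propositions~5.18 and~6.6 of~\cite{BQG}.

\begin{theorem}[Bodirsky and Quinn-Gregson]\label{thm:BQG}
Let $\bA$ be a countable $\omega$-categorical abelian group or semilattice with at least two elements. If $\bA$ has the same age as $\bU$, $\Z_m^{(\omega)}$, or $\Z_m^{(\omega)}\oplus\Z_{2m}$ for some $m\geq 1$, then $\Csp(\bA,\neq)$ is in P and $\Pol(\bA,\neq)$ has no uniformly continuous minor-preserving map to $\Proj$. Otherwise there is such a map, and $\Csp(\bA,\neq)$ is NP-hard.
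\end{theorem}

\subsection{Selectors}

\begin{definition}
An algebra $\bA$ \emph{has a selector} if there are a finite subalgebra $\bB$ and a map $\iota$ that assigns to every $k$-ary $f\in\Pol_{\neq}(\bB,\bA)$ an index $\iota(f)\in[k]$, such that $\iota(f^\sigma)=\sigma(\iota(f))$ for all $f$ and $\sigma$.
\end{definition}

Since taking minors does not change the diagonal, a selector may be constructed separately for each diagonal $e\colon\bB\hookrightarrow\bA$.

The next lemma is the standard reduction from the theory of promise constraint satisfaction~\cite{BBKO}. We spell it out because we shall modify it twice. An instance $\phi$ of \emph{1-in-3-SAT} is a set of triples of variables, called clauses. A solution is a truth assignment that makes exactly one entry of each clause true. Deciding whether a solution exists is NP-complete~\cite{Schaefer}.

\begin{lemma}\label{lem:selector}
If $\bA$ has a selector, then $\Pol(\bA,\neq)$ has a uniformly continuous minor-preserving map to $\Proj$, and $\Csp(\bA,\neq)$ is NP-hard.
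\end{lemma}

\begin{proof}
For the first statement, send $f$ to the projection onto the coordinate $\iota(f|_B)$.

For the second, let $\phi$ be an instance of 1-in-3-SAT. Consider unknown maps $e\colon B\to A$, $f_x\colon B^2\to A$ for each variable $x$, and $f_C\colon B^3\to A$ for each clause $C$. The instance $\Phi_{\bB}(\phi)$ of $\Csp(\bA,\neq)$ has one variable for each value of each of these maps. Its constraints say that
\begin{itemize}
\item all $f_x$ and $f_C$ are homomorphisms with diagonal $e$;
\item all $f_x$ and $f_C$ preserve $\neq$;
\item for every clause $C=(x,y,z)$ and all $p,q\in B$,
\[ f_x(p,q)=f_C(p,q,q),\quad f_y(p,q)=f_C(q,p,q),\quad f_z(p,q)=f_C(q,q,p). \]
\end{itemize}
As $\bB$ is fixed, this instance can be computed in polynomial time.

Suppose that $\phi$ has a solution. Let $e$ be the inclusion, let $f_x$ be the first projection if $x$ is true and the second otherwise, and let $f_C$ be the projection onto the position of the true entry of $C$. This solves $\Phi_{\bB}(\phi)$. Conversely, given a solution of $\Phi_{\bB}(\phi)$, declare $x$ true if $\iota(f_x)=1$. Then the $i$-th entry of a clause $C$ is true if and only if $\iota(f_C)=i$, so we obtain a solution of $\phi$.
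\end{proof}

\section{Lattices}\label{sect:lattices}

Throughout this section, $\bL$ is a uniformly locally finite lattice with at least two elements.

\begin{example}
Take the faces of any simplicial complex, including the empty face, and add a top element. In the resulting lattice, the sublattice generated by $n$ faces consists of sets obtained from them by unions and intersections, and possibly the top. So these lattices together generate a locally finite variety, and our results apply to all its non-trivial members. They include lattices that are neither modular nor of finite height, and that embed their own square.
\end{example}

\begin{theorem}\label{thm:lattice}
Every uniformly locally finite lattice with at least two elements has a selector.
\end{theorem}

Given $a<b$ in a sublattice $\bB$ and a homomorphism $f\colon\bB^2\to\bL$, the elements $f(a,b)$ and $f(b,a)$ are complements in the interval from $f(a,a)$ to $f(b,b)$. We shall choose $\bB$, $a$, and $b$ so that $f(a,b)$ is always the \emph{least} element of this interval whose join with $f(b,a)$ is the top. The pair $(a,b)$ will be the last step of a longest descending sequence of a certain form, and any failure of the desired property will produce a longer sequence.

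\subsection{Ladders}
Alternating meets and joins with fixed elements is the classical way to obtain infinite chains in finitely generated lattices (see~\cite{FJN}). We use the following version.

\begin{definition}
A \emph{ladder} is a tuple $\Lambda=(z_0;c_0,c_1;g_0,g_1)$ of elements of $L$ such that
\[ c_t\leq z_0\quad\text{and}\quad c_t\wedge g_t\leq c_{t+1}\qquad\text{for all } t\geq 0. \]
Here and below, the subscripts of $c$ and $g$, but not those of $z$, are read modulo $2$. The \emph{rungs} of $\Lambda$ are $z_0$ and the elements
\[ z_{t+1}:=(z_t\wedge g_t)\vee c_{t+1}\qquad(t\geq0). \]
The ladder \emph{stops at} $n$ if $z_n\wedge g_n\leq c_n$. It has \emph{length} $n$ if it stops at $n$ and $z_n\neq c_n$. It is \emph{flat} if $c_0=c_1$, and then this element is called its \emph{base}.
\end{definition}

A ladder need not have a length. For all $c<u$ in $L$, the tuple $(u;c,c;c,c)$ is a flat ladder of length $0$.

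\begin{lemma}\label{lem:basic}
Let $\Lambda$ be a ladder.
\begin{enumerate}
\item For all $t$ we have $c_t\leq z_t\leq z_0$ and $z_{t+2}\leq z_t$. If $\Lambda$ is flat, then $z_{t+1}\leq z_t$.
\item If $\Lambda$ stops at $n$, then $z_n\wedge g_n=c_n\wedge g_n$, and $z_t=c_t$ for all $t>n$.
\item There is a finite bound on the lengths of ladders in $\bL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau_t(x):=(x\wedge g_t)\vee c_{t+1}$, so that $z_{t+1}=\tau_t(z_t)$. The map $\tau_t$ is monotone, depends only on the parity of $t$, and satisfies $\tau_t(c_t)=c_{t+1}$.

(1) The inequalities $c_t\leq z_t\leq z_0$ follow by induction. In particular $z_2\leq z_0$, and applying $\tau_0,\tau_1,\dots$ gives $z_{t+2}\leq z_t$. In a flat ladder, $z_{t+1}\leq z_t\vee c_t=z_t$.

(2) We have $c_n\wedge g_n\leq z_n\wedge g_n\leq c_n\wedge g_n$. Hence $z_{n+1}=\tau_n(c_n)=c_{n+1}$, and the rest follows by induction.

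(3) Let $\Lambda$ have length $n$. If $z_{t+2}=z_t$ for some $t\leq n$, then $z_n=z_{n+2}=c_n$, a contradiction. So $z_0>z_2>\dots>z_{2\lfloor n/2\rfloor}$. These elements lie in a sublattice with five generators, whose size is bounded.
\end{proof}

The next lemma lengthens a ladder without increasing the number of its parameters. The old ladder runs in the first argument of $f$, and the additional step takes place in the second.

\begin{lemma}\label{lem:extend}
Let $\bB$ be a finite sublattice of $\bL$ with least element $0$, let $u\in B$, and let $f\colon\bB^2\to\bL$ be a homomorphism. Let $\Lambda$ be a ladder in $\bB$ that stops at $n$. Suppose that $d,d'\in L$ satisfy
\begin{gather}
f(c_n,0)\leq d\leq f(z_n,u),\label{eq:E1}\\
f(c_{n+1},0)\vee\big(d\wedge f(g_n,u)\big)\leq d'\leq f(c_{n+1},u),\label{eq:E2}\\
\big(d\vee f(z_n,0)\big)\wedge f(0,u)\nleq d'.\label{eq:E3}
\end{gather}
Then $\bL$ contains a ladder $\hat\Lambda$ of length $n+1$ with $\hat z_0=f(z_0,u)$, $\hat c_n=d$, and $\hat c_{n+1}=d'$.
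\end{lemma}

\begin{proof}
Complete the definition of $\hat\Lambda$ by
\[ \hat g_n:=f(g_n,u),\qquad \hat g_{n+1}:=f(g_{n+1},0). \]
Both $d$ and $d'$ lie below $\hat z_0$. By~\eqref{eq:E2} we have $d\wedge\hat g_n\leq d'$, and
\[ d'\wedge\hat g_{n+1}\leq f(c_{n+1}\wedge g_{n+1},0)\leq f(c_n,0)\leq d. \]
So $\hat\Lambda$ is a ladder.

For $0\leq t\leq n+1$ we have
\[ f(g_t,0)\leq\hat g_t\leq f(g_t,u)\quad\text{and}\quad f(c_t,0)\leq\hat c_t\leq f(z_t,u). \]
Only the last inequality needs comment. If $t$ has the parity of $n$, then $t\leq n$, so $z_n\leq z_t$ and~\eqref{eq:E1} applies. Otherwise it follows from~\eqref{eq:E2} and $c_t\leq z_t$. Since $f$ is a homomorphism, induction on $t$ now gives
\[ f(z_t,0)\leq\hat z_t\leq f(z_t,u)\qquad(0\leq t\leq n+1). \]
As $z_{n+1}=c_{n+1}$, the upper bound yields
\[ \hat z_{n+1}\wedge\hat g_{n+1}\leq f(c_{n+1},u)\wedge f(g_{n+1},0)\leq f(c_{n+1},0)\leq d'. \]
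Thus $\hat\Lambda$ stops at $n+1$. The lower bound, together with $\hat z_n\geq\hat c_n=d$, yields
\[ \hat z_{n+1}\geq\hat z_n\wedge\hat g_n\geq\big(d\vee f(z_n,0)\big)\wedge f(0,u). \]
Hence $\hat z_{n+1}\neq d'$ by~\eqref{eq:E3}.
\end{proof}

\subsection{Longest ladders}
We maximise twice. The first maximisation, over flat ladders, gives an instance of the modular law. This will allow us to verify~\eqref{eq:E3} in the second.

Let $m$ be the greatest length of a flat ladder in $\bL$. Call $(c,u)$ a \emph{terminal pair} if some flat ladder of length $m$ has base $c$ and rung $z_m=u$. Terminal pairs exist, and they satisfy $c<u$.

\begin{lemma}\label{lem:flat}
Let $\bB$ be a finite sublattice of $\bL$, with least element $0$, that contains a flat ladder of length $m$ with base $c$ and $z_m=u$. Let $f\colon\bB^2\to\bL$ be a homomorphism. If $w\in B$ and $r\in L$ satisfy $c\leq w\leq u$ and $f(w,0)\leq r\leq f(w,u)$, then
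\[ \big(r\vee f(u,0)\big)\wedge f(0,u)\leq r. \]
\end{lemma}

\begin{proof}
Replace the base $c$ of the ladder by $w$. Since $c\leq w\leq z_m\leq\dots\leq z_0$, the result is a flat ladder with the same rungs $z_0,\dots,z_m$, and it still stops at $m$. For this ladder, $d:=r$ and $d':=r$ satisfy~\eqref{eq:E1} and~\eqref{eq:E2} with $n=m$. If the conclusion failed, they would also satisfy~\eqref{eq:E3}. Lemma~\ref{lem:extend} would then give a flat ladder of length $m+1$.
\end{proof}

\begin{proposition}\label{prop:key}
There are a finite sublattice $\bB$ of $\bL$ and elements $a<b$ of $B$ with the following property. For every homomorphism $f\colon\bB^2\to\bL$ and every $d\in L$,
\[ f(a,a)\leq d\ \text{ and }\ d\vee f(b,a)=f(b,b)\qquad\text{imply}\qquad f(a,b)\leq d. \]
\end{proposition}

\begin{proof}
Call a ladder \emph{admissible} if there is a terminal pair $(c,u)$ with $z_0=u$ and $c\leq c_0\wedge c_1$. For every terminal pair, $(u;c,c;c,c)$ is admissible and has length $0$. So we may choose an admissible ladder $\Lambda=(u;c_0,c_1;g_0,g_1)$ of greatest length $n$, with a corresponding terminal pair $(c,u)$. Let $\Gamma$ be a flat ladder of length $m$ showing that $(c,u)$ is terminal. Let $\bB$ be the finite sublattice generated by the entries of $\Lambda$ and $\Gamma$, and let $0$ be its least element. Put $a:=c_n$ and $b:=z_n$, where $z_n$ is the $n$-th rung of $\Lambda$. Then $c\leq a<b\leq u$.

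Suppose that $f$ and $d$ satisfy the hypotheses, but $f(a,b)\nleq d$. Since $f(a,b)=f(a,a)\vee f(0,b)$, we have
\begin{equation}\label{eq:K1}
f(0,b)\nleq d.
\end{equation}
Since $f(b,a)=f(a,a)\vee f(b,0)$, we have $d\vee f(b,0)=f(b,b)$, and therefore
\begin{equation}\label{eq:K2}
f(0,b)\leq\big(d\vee f(b,0)\big)\wedge f(0,u).
\end{equation}
By Lemma~\ref{lem:basic}(2), $a\wedge g_n=b\wedge g_n$. Define
\begin{align*}
w&:=(a\wedge g_n)\vee c=(b\wedge g_n)\vee c,\\
r&:=\big(d\wedge f(g_n,u)\big)\vee f(c,c),\\
d'&:=r\vee f(c_{n+1},0).
\end{align*}
Then $c\leq w\leq c_{n+1}\leq u$. From $f(c,c)\leq f(a,a)\leq d\leq f(b,b)$ we obtain
\[ r\leq d\qquad\text{and}\qquad f(w,0)\leq r\leq f(w,u). \]
In particular $d'\leq f(c_{n+1},u)$, and $d,d'$ satisfy~\eqref{eq:E1} and~\eqref{eq:E2} for $\Lambda$. Lemma~\ref{lem:flat}, applied to $\Gamma$, gives
\[ d'\wedge f(0,u)\leq\big(r\vee f(u,0)\big)\wedge f(0,u)\leq r\leq d. \]
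As $f(0,b)\leq f(0,u)$, it follows from~\eqref{eq:K1} that $f(0,b)\nleq d'$. By~\eqref{eq:K2}, condition~\eqref{eq:E3} holds as well. So Lemma~\ref{lem:extend} provides a ladder $\hat\Lambda$ of length $n+1$ with
\[ \hat z_0=f(u,u)\qquad\text{and}\qquad f(c,c)\leq d\wedge d'=\hat c_0\wedge\hat c_1. \]

The diagonal of $f$ is a homomorphism. It therefore maps $\Gamma$ to a flat ladder that stops at $m$, with base $f(c,c)$ and $m$-th rung $f(u,u)$. These two elements differ, because $f(c,c)\leq d$, whereas $f(u,u)\nleq d$ by~\eqref{eq:K1}. Hence $(f(c,c),f(u,u))$ is a terminal pair, and $\hat\Lambda$ is admissible. This contradicts the choice of $n$.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Take $\bB$, $a$, and $b$ from Proposition~\ref{prop:key}. Fix a homomorphism $e\colon\bB\to\bL$ with $e(a)\neq e(b)$. By Zorn's lemma, the interval $[e(a),e(b)]$ of $\bL$ has an ideal $J$ that is maximal among those not containing $e(b)$.

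Let $f\colon\bB^k\to\bL$ be a homomorphism with diagonal $e$. For $X\subseteq[k]$, let $f[X]$ be the value of $f$ at the tuple with entries $b$ on $X$ and $a$ elsewhere. It lies in $[e(a),e(b)]$. The join of $f[\{1\}],\dots,f[\{k\}]$ is $e(b)$, so $f[\{i\}]\notin J$ for some $i$. By the maximality of $J$ there is $d\in J$ with $d\vee f[\{i\}]=e(b)$. Apply Proposition~\ref{prop:key} to the binary minor of $f$ that has its first variable in position $i$ and its second variable elsewhere. We obtain $f[[k]\setminus\{i\}]\leq d$. By monotonicity, for all $X\subseteq[k]$,
\[ f[X]\notin J\quad\Longleftrightarrow\quad i\in X. \]
This equivalence determines $i$, and we set $\iota(f):=i$. Since $f^\sigma[X]=f[\sigma^{-1}(X)]$, we have $\iota(f^\sigma)=\sigma(\iota(f))$.
\end{proof}

\begin{corollary}\label{cor:word}
The Entailment Problem is coNP-hard for every uniformly locally finite lattice with at least two elements. The uniform word problem is coNP-hard for every non-trivial locally finite variety of lattices.
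\end{corollary}

\begin{proof}
The preceding proof defines $\iota$ on all homomorphisms whose diagonal separates $a$ from $b$. So the reduction of Lemma~\ref{lem:selector} remains correct if the disequalities of $\Phi_{\bB}(\phi)$ are replaced by the single disequality $e(a)\neq e(b)$. This proves the first statement.

For the second, apply the first to the direct product of one copy of each finite member of the variety. This product lies in the variety and embeds all its finitely generated members, so it satisfies the same implications between equations as the variety.
\end{proof}

\begin{remark}
Local finiteness without a uniform bound does not suffice for NP-hardness, unless $\mathrm P=\mathrm{NP}$. Consider a locally finite lattice that embeds all finite lattices. Every finite subset of a lattice embeds into a finite lattice, with the meets and joins that lie in the subset preserved, and finite lattices are closed under finite products. Hence an instance is satisfiable if and only if none of its disequalities is refuted by its equations in the variety of all lattices. This can be tested in polynomial time~\cite{Cosmadakis}.
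\end{remark}

\section{Groups}\label{sect:groups}

We identify subgroups with their domains. Let $B$ be a subgroup of $\bG$, and let $f\colon B^k\to G$ be a homomorphism with diagonal $e$. As in~\cite[Section~4]{BQG}, we decompose $f$ into the homomorphisms
\[ f_i(x):=f(1,\dots,1,x,1,\dots,1),\qquad\text{with $x$ in position $i$}. \]
For $i\neq j$, the images of $f_i$ and $f_j$ commute elementwise. Consequently
\begin{equation}\label{eq:decomp}
e(x)=\prod_{i\in[k]}f_i(x),\qquad [e(x),f_i(y)]=f_i([x,y]),\qquad (f^\sigma)_j(x)=\prod_{\sigma(i)=j}f_i(x).
\end{equation}

\subsection{Groups that are not locally solvable}

\begin{proposition}\label{prop:nonsolvable}
Every uniformly locally finite group $\bG$ that is not locally solvable has a selector.
\end{proposition}

\begin{proof}
Some finite subgroup of $\bG$ has a non-abelian simple quotient. Every finite simple group is generated by two elements~\cite{AG}, so the orders of such quotients are bounded. Let $T$ be one of greatest order. Let $B$ be a finite subgroup of least order that maps onto $T$, and let $R$ be the kernel of such a map. A normal subgroup of $B$ that is not contained in $R$ maps onto $T$, and hence equals $B$. In particular, $B$ is perfect.

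Fix an embedding $e\colon B\to G$ and a finite non-empty set $\mathcal F$ of homomorphisms from finite powers of $B$ to $G$, all with diagonal $e$. Let $K$ be the finite group generated by all subgroups $f_i(B)$ with $f\in\mathcal F$. By~\eqref{eq:decomp} we have $e(B)\leq K$ and $f_i(B)=[e(B),f_i(B)]$. So $K$ is the normal closure of $e(B)$ in $K$.

Let $N$ be a maximal proper normal subgroup of $K$. Then $e^{-1}(N)$ is a proper normal subgroup of $B$, and so lies in $R$. Hence $e(B)N/N$ maps onto $T$. The simple group $K/N$ is therefore non-abelian, and the maximality of $|T|$ forces $e(B)N=K$.

For $f\in\mathcal F$, the images of the subgroups $f_i(B)$ in $K/N$ commute with each other and generate $K/N$. So they are normal, and exactly one of them is non-trivial. Let $\iota(f)$ be its index. By~\eqref{eq:decomp}, $\iota(f^\sigma)=\sigma(\iota(f))$ whenever both $f$ and $f^\sigma$ belong to $\mathcal F$.

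Thus any finitely many of the conditions on a selector can be met for the diagonal $e$. Each $\iota(f)$ ranges over a finite set, so by compactness all of them can be met.
\end{proof}

\subsection{Locally solvable groups}
Here we use an irreducible module on which the relevant elements act as an abelian group. Such modules also appear in hardness proofs for finite non-nilpotent groups~\cite{HS}.

For a subgroup $P$ and an element $h$, let $[P,h]$ be the subgroup generated by all $[x,h]$ with $x\in P$. Call $(P,h)$ a \emph{stable pair} if $P\neq1$, $h$ normalises $P$, and $[P,h]=P$. Every finite non-nilpotent group $B$ contains a stable pair. Indeed, for each $h\in B$ the subgroups $B\geq[B,h]\geq[[B,h],h]\geq\cdots$ are normalised by $h$. If all these chains reached $1$, then $B$ would be a finite Engel group, and hence nilpotent by Zorn's theorem~\cite[III, \S6]{Huppert}.

Let $(P,h)$ be a stable pair in a finite subgroup $B$ of $\bG$, and let $e\colon B\to G$ be an embedding. Let $D$ be a subgroup of $\bG$, and suppose that the group $M$ generated by the $D$-conjugates of $e(P)$ is solvable. Then $M/[M,M]$ is a non-zero finitely generated $\Z D$-module under conjugation, so it has an irreducible quotient $V=M/N$. We call any such $V$ an \emph{associated module} of $D$ and $e(P)$. Note that $e(P)\nleq N$.

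\begin{lemma}\label{lem:active}
Suppose that $D$ induces an abelian group of automorphisms on an associated module $V$. Let $f\colon B^k\to G$ be a homomorphism with diagonal $e$ such that $f_1(h),\dots,f_k(h)\in D$. Then there is exactly one $i\in[k]$ for which $f_i(h)$ acts non-trivially on $V$.
\end{lemma}

\begin{proof}
By~\eqref{eq:decomp} we have $f_i(P)=[e(P),f_i(h)]\leq M$ for all $i$. Since $e(P)\leq f_1(P)\cdots f_k(P)$, some $f_i(P)$ has a non-zero image $V_i$ in $V$. As $f_i(P)=[f_i(P),f_i(h)]$, the element $f_i(h)$ acts non-trivially on $V_i$.

For $j\neq i$, the element $f_j(h)$ fixes $V_i$ pointwise. Its fixed points in $V$ form a submodule, because the action of $D$ is abelian. By irreducibility, $f_j(h)$ acts trivially on $V$.
\end{proof}

\begin{proposition}\label{prop:solvable}
Every solvable locally finite group $\bG$ that is not locally nilpotent has a selector.
\end{proposition}

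\begin{proof}
Let $D=G^{(r)}$ be the last term of the derived series that is not locally nilpotent. The group $G^{(r)}$ is the directed union of the groups $B^{(r)}$ for finite $B\leq G$. So we may choose a finite $B$ such that $B^{(r)}$ is not nilpotent, and a stable pair $(P,h)$ in $B^{(r)}$. Every homomorphism $B\to G$ maps $P$ and $h$ into $D$.

Fix an embedding $e\colon B\to G$ and an associated module $V=M/N$ of $D$ and $e(P)$. Since $e(P)=[e(P),e(h)]$, we have $M\leq[D,D]$. Thus $V$ is a minimal normal subgroup of $D/N$, contained in the locally nilpotent normal subgroup $E:=[D,D]/N$.

A standard argument shows that $E$ centralises $V$. Suppose that $[v,g]\neq1$ for some $v\in V$ and $g\in E$. By the minimality of $V$, there is a finite subgroup $F$ of $D/N$ containing $v$ and $g$ such that $v$ lies in the normal closure of $[v,g]$ in $F$. Let $U$ be the normal closure of $v$ in $F$. Then $1\neq U\leq F\cap E$ and $[U,F\cap E]=U$, which contradicts the nilpotency of $F\cap E$.

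Hence $D$ acts on $V$ as an abelian group, and Lemma~\ref{lem:active} applies to every homomorphism $f\colon B^k\to G$ with diagonal $e$. Let $\iota(f)$ be the index that it provides. The last identity in~\eqref{eq:decomp} shows that $\iota(f^\sigma)=\sigma(\iota(f))$.
\end{proof}

If there is no bound on the derived length, we enforce the required commutativity in the instance.

\begin{proof}[Proof of Theorem~\ref{thm:groups}(1)]
By Proposition~\ref{prop:nonsolvable} and Lemma~\ref{lem:selector}, we may assume that $\bG$ is locally solvable. Choose a finite subgroup $B$ with a stable pair $(P,h)$. Given an instance $\phi$ of 1-in-3-SAT, add to $\Phi_B(\phi)$ the equations saying that all the elements $(f_C)_i(h)$, for clauses $C$ and $i\in[3]$, commute with each other. There are quadratically many of these equations.

If $\phi$ has a solution, then the solution by projections from Lemma~\ref{lem:selector} satisfies the new equations, since the elements in question are $1$ or $h$.

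Conversely, take a solution of the enlarged instance, and let $D$ be the abelian group generated by the $(f_C)_i(h)$. The group generated by $D$ and $e(P)$ is finite and solvable, so there is an associated module $V$. Declare $x$ true if $f_x(h,1)$ acts non-trivially on $V$. If $x$ is the $i$-th entry of $C$, then $f_x(h,1)=(f_C)_i(h)$. By Lemma~\ref{lem:active}, exactly one entry of each clause is true.
\end{proof}

\subsection{A coNP-complete $\omega$-categorical group}
Among general $\omega$-categorical structures, CSPs of many different complexities are known~\cite{BG,GJKMP}. To obtain a coNP-complete example that is a group, we forbid the quaternion group $Q_8$ in a Fra\"\i ss\'e construction. The method of amalgamating groups of exponent $4$ through their squaring maps is due to Saracino and Wood~\cite{SW} and Cherlin, Saracino, and Wood~\cite{CSW}.

Let $\mathcal V$ be the variety of groups defined by $x^4=1$ and $[x^2,y]=1$. Its members are nilpotent of class at most $2$, and those with $n$ generators have order at most $2^{2n+\binom n2}$. The group $Q_8$ has the presentation $\langle x,y\mid x^2=y^2=(xy)^2\rangle$, and each of its non-trivial normal subgroups contains $x^2$. So a group has no subgroup isomorphic to $Q_8$ if and only if it satisfies
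\begin{equation}\label{eq:Q}
x^2=y^2=(xy)^2\ \Longrightarrow\ x^2=1.
\end{equation}

A \emph{marked group} is a finite group $G$ with a unary predicate for a central subgroup $Z$ that has exponent at most $2$ and contains all squares. Every finite member of $\mathcal V$ can be marked by the subgroup generated by its squares. Both $V:=G/Z$ and $Z$ are vector spaces over $\F_2$. The map $q\colon V\to Z$ given by $q(gZ):=g^2$ is \emph{quadratic}, meaning that $q(u+v)+q(u)+q(v)$ is bilinear; this bilinear map is the commutator. We use three elementary facts.

\begin{enumerate}
\item[(a)] Every quadratic map $q\colon V\to W$ between finite $\F_2$-spaces comes from a marked group $G_q$. Choose a bilinear map $\beta$ with $\beta(v,v)=q(v)$, and multiply on $V\times W$ by $(v,w)(v',w'):=(v+v',w+w'+\beta(v,v'))$.
\item[(b)] A marked group is generated by a basis of $Z$ and lifts $g_1,\dots,g_n$ of a basis of $V$. It is presented by the relations which say that the former are central involutions and which give the values of $g_i^2$ and $[g_i,g_j]$ in $Z$. Indeed, these relations define a group of order at most $|V||Z|$. Hence, if the quadratic map of $G$ is a restriction of $q$, then $g_i\mapsto(g_iZ,0)$ and $z\mapsto(0,z)$ define an embedding of marked groups $G\hookrightarrow G_q$.
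\item[(c)] Let $E$ be a \emph{plane}, that is, a two-dimensional $\F_2$-space. If the product of two linear forms on $E$ is constant on $E\setminus\{0\}$, then one of the forms is zero. For otherwise each form takes the value $1$ on exactly two of the three non-zero vectors, and their product takes both values.
\end{enumerate}

A marked group violates~\eqref{eq:Q} exactly when $V$ contains a plane $E$ such that $q$ is a non-zero constant on $E\setminus\{0\}$. We call such a plane \emph{bad}.

\begin{lemma}\label{lem:amalg}
There is an $\omega$-categorical group $\bH\in\mathcal V$ whose age consists of the finite members of $\mathcal V$ that satisfy~\eqref{eq:Q}.
\end{lemma}

\begin{proof}
The marked groups satisfying~\eqref{eq:Q} form a uniformly locally finite class that is closed under substructures. It suffices to prove amalgamation, which also gives joint embedding. The Fra\"\i ss\'e limit is then $\omega$-categorical~\cite[Theorem~7.4.1]{Hodges}, and we let $\bH$ be its group reduct.

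Let $G_0$ be a common substructure of two members $G_1$ and $G_2$ of the class, and let $q_i\colon V_i\to Z_i$ be the quadratic maps. Write $V_i=V_0\oplus U_i$ for $i=1,2$, and let $W$ be the sum of $Z_1$ and $Z_2$ amalgamated over $Z_0$. Define a quadratic map $q\colon V_0\oplus U_1\oplus U_2\to W\oplus(U_1\otimes U_2)$ by
\[ q(v+u_1+u_2):=\big(q_1(v+u_1)+q_2(v+u_2)+q_0(v),\ u_1\otimes u_2\big). \]
It extends $q_1$ and $q_2$. Choose the generators in (b) for $G_1$ and $G_2$ so that they extend the same choice for $G_0$. We obtain embeddings of $G_1$ and $G_2$ into $G_q$ that agree on $G_0$.

Suppose that $E$ is a bad plane for $q$. It lies in neither $V_1$ nor $V_2$, so its projections to $U_1$ and to $U_2$ are both non-zero. Choose linear forms $\lambda_i$ on $U_i$ that do not vanish on these projections. Since $u_1\otimes u_2$ is constant on $E\setminus\{0\}$, so is $\lambda_1(u_1)\lambda_2(u_2)$. This contradicts (c).
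\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}(2)]
The group $\bH$ of Lemma~\ref{lem:amalg} contains the dihedral group of order $8$, so it has class $2$ and exponent $4$.

\medskip\noindent\textbf{Claim 1.} $\Csp(\bH,\neq)$ is in coNP.

Let $\Phi$ be an instance with variables $x_1,\dots,x_n$, where $n\geq2$, and let $F$ be the free group of $\mathcal V$ on these variables. Its elements can be written as $\prod_i x_i^{a_i}\prod_{i<j}[x_i,x_j]^{b_{ij}}$ with $a_i\in\Z_4$ and $b_{ij}\in\Z_2$. For $n=2$ these $32$ expressions are distinct, as (a) shows for $q(s,t)=(s^2,t^2,st)$. So $F$ embeds into the product of its $\binom n2$ quotients obtained by sending all but two generators to $1$. This represents $F$ as a permutation group of polynomial degree. In permutation groups, normal closures can be computed and subgroup membership can be tested in polynomial time~\cite{FHL}.

Let $N_0$ be the normal closure of the elements $st^{-1}$ for the equations $s=t$ of $\Phi$. A \emph{derivation} is a chain $N_0<N_1<\dots<N_r$ in which each $N_{i+1}$ equals $N_i\langle x^2\rangle$ for some $x,y\in F$ with $x^2\equiv y^2\equiv(xy)^2$ modulo $N_i$. All $N_i$ are normal, since squares are central, and $r\leq\log_2|F|=O(n^2)$.

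By~\eqref{eq:Q}, a homomorphism $F\to\bH$ that is trivial on $N_0$ is trivial on $N_r$. On the other hand, if a derivation cannot be extended, then $F/N_r$ satisfies~\eqref{eq:Q} and embeds into $\bH$. Hence $\Phi$ is unsatisfiable if and only if there are a derivation and a disequality $s\neq t$ of $\Phi$ with $st^{-1}\in N_r$. The list of pairs $(x,y)$ used in the derivation is a certificate that can be checked in polynomial time.

\medskip\noindent\textbf{Claim 2.} $\Csp(\bH,\neq)$ is coNP-hard.

Let $\phi$ be an instance of 1-in-3-SAT with $n$ variables and $\ell$ clauses. Name the coordinates of $\F_2^{2+n}$ by $s$, $t$, and the variables of $\phi$. Define $q\colon\F_2^{2+n}\to\F_2^{1+2\ell}$ as follows. Its first component is $s^2+st+t^2$, and each clause $(x,y,z)$ contributes the two components
\[ (x+y+z+t)^2\qquad\text{and}\qquad xy. \]
At a vector with $t=1$, all clause components vanish if and only if the last $n$ coordinates form a solution of $\phi$. Let $w\in G_q$ be the central element given by the first standard basis vector of $\F_2^{1+2\ell}$. Let $\Phi$ consist of the presentation (b) of $G_q$ for the standard bases, with the generators read as variables, and the disequality $w\neq1$. It can be computed in polynomial time.

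If $\alpha$ is a solution of $\phi$, then $q$ takes the value $w$ at $(1,0,\bar0)$, at $(0,1,\alpha)$, and at their sum. By~\eqref{eq:Q}, every homomorphism $G_q\to\bH$ sends $w$ to $1$. So $\Phi$ is unsatisfiable.

Conversely, if $\Phi$ is unsatisfiable, then $G_q$ does not embed into $\bH$, so there is a bad plane $E$. By (c), all clause components vanish on $E$. Hence $s^2+st+t^2=1$ on $E\setminus\{0\}$, and the coordinates $(s,t)$ map $E$ bijectively onto $\F_2^2$. Any vector of $E$ with $t=1$ yields a solution of $\phi$. This proves Claim~2.

\medskip
Finally, if a coNP-complete problem is in P or is NP-hard, then $\mathrm{NP}=\mathrm{coNP}$.
\end{proof}

\section{Semilattices}\label{sect:semilattices}

We write the semilattice operation as $\vee$, with the corresponding order. Let $\bS_n$ be the semilattice of subsets of $[n]$ under union. Every finite semilattice embeds into some $\bS_n$. The proof in~\cite{BQG} also proceeds by asking which $\bS_n$ embed; the following direct argument does not need $\omega$-categoricity.

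\begin{proposition}\label{prop:semilattice}
Let $\bS$ be a semilattice with at least two elements into which some finite semilattice does not embed. Then $\bS$ has a selector.
\end{proposition}

\begin{proof}
There is a greatest $n\geq1$ such that $\bS_n$ embeds into $\bS$. Let $\bB$ be a copy of $\bS_n$ in $\bS$, and identify the elements of $B^k$ with the subsets of $T:=[k]\times[n]$. For $i\in[k]$, put
\[ Y_i:=T\setminus\{(j,1)\mid j\neq i\}. \]
This is the tuple with $[n]$ in position $i$ and $[n]\setminus\{1\}$ elsewhere. Let $f\in\Pol_{\neq}(\bB,\bS)$ be $k$-ary with diagonal $e$. We claim that $f(Y_i)=f(T)$ for exactly one $i$.

Choose a minimal $X\subseteq T$ with $f(X)=f(T)$. Then $f$ is injective on the subsets of $X$. Indeed, if $Y,Y'\subseteq X$ have the same image and $x\in Y\setminus Y'$, then
\[ f(X\setminus\{x\})=f(X\setminus\{x\})\vee f(Y')=f(X\setminus\{x\})\vee f(Y)=f(X), \]
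contrary to minimality. Hence $|X|\leq n$. Moreover, $X$ meets $[k]\times\{j\}$ for each $j\in[n]$, since otherwise $f(X)\leq e([n]\setminus\{j\})<e([n])=f(T)$. So $X$ contains exactly one element of the form $(i,1)$. For this $i$ we have $X\subseteq Y_i$, and thus $f(Y_i)=f(T)$.

Suppose that also $f(Y_j)=f(T)$ for some $j\neq i$. Since $Y_j\subseteq T\setminus\{(i,1)\}$, we get $f(T\setminus\{(i,1)\})=f(T)=f(Y_i)$. But the tuples $T\setminus\{(i,1)\}$ and $Y_i$ differ in every coordinate, and $f$ preserves $\neq$. This proves the claim.

Let $\iota(f)$ be the index $i$ of the claim. For any minor $f^\sigma$, monotonicity gives $f^\sigma(Y_{\sigma(i)})\geq f(Y_i)=e([n])$. Hence $\iota(f^\sigma)=\sigma(i)$.
\end{proof}

\section{The Classification}\label{sect:class}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\bA$ has one element, then an instance is satisfiable exactly when it contains no disequality. In this case the only binary polymorphism is symmetric, so there is no minor-preserving map to $\Proj$. Now assume that $|A|\geq2$. By Lemma~\ref{lem:selector}, statement (2) holds whenever $\bA$ has a selector.

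If $\bA$ is a lattice, it has a selector by Theorem~\ref{thm:lattice}.

If $\bA$ is a semilattice, then by Proposition~\ref{prop:semilattice} it has a selector or the same age as $\bU$. In the latter case $\Csp(\bA,\neq)$ equals $\Csp(\bU,\neq)$. Since $\bU$ is $\omega$-categorical, this problem is in P by Theorem~\ref{thm:BQG}.

Suppose that $\bA$ is a group. By uniform local finiteness it has finite exponent. If it is abelian, then it is $\omega$-categorical~\cite{Rosenstein}, and Theorem~\ref{thm:BQG} applies. Otherwise it has a finite non-abelian subgroup. The Sylow subgroups of this subgroup are abelian, so it is not nilpotent. If $\bA$ is not locally solvable, it has a selector by Proposition~\ref{prop:nonsolvable}. If $\bA$ is locally solvable, we use the following theorem of Hall and Taunt: the derived length of a finite solvable group with abelian Sylow subgroups is at most the number of distinct primes dividing its order (see~\cite{Taunt} and~\cite[VI, \S14]{Huppert}). As $\bA$ has finite exponent, the derived lengths of its finite subgroups are bounded. So $\bA$ is solvable, and it has a selector by Proposition~\ref{prop:solvable}.

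Finally, if $\bA$ is $\omega$-categorical and satisfies (1), then (2) fails by Theorem~\ref{thm:BQG}.
\end{proof}

\section{Conclusion and Future Work}\label{sect:open}

In the classes covered by Theorem~\ref{thm:main}, every problem $\Csp(\bA,\neq)$ is NP-hard or coincides with one of the tractable problems found in~\cite{BQG}. A uniformly locally finite group for which the problem is not NP-hard must be locally nilpotent, and among locally nilpotent groups the complexity is not classified. We end with four questions.

\begin{itemize}
\item Is $\Csp(\bL,\neq)$ NP-hard for every lattice with at least two elements that satisfies a non-trivial lattice identity? Our proof needs a bound on the lengths of ladders.
\item Is the equational theory of every non-trivial locally finite variety of lattices coNP-hard? Corollary~\ref{cor:word} proves this only for implications between equations.
\item Does every uniformly locally finite group that is not locally nilpotent have a selector? For groups that are locally solvable but not solvable, we have proved only NP-hardness.
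\item For which $\omega$-categorical nilpotent groups $\bG$ is $\Csp(\bG,\neq)$ in P? In particular, is there a coNP-complete example of class $2$ and odd exponent?
\end{itemize}

\end{document}
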